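# A Classification of the Atom Sets on Which Matching Pursuit and Frank-Wolfe Coincide

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Frank-Wolfe step approaches a matching pursuit step when the atom set is scaled by a factor tending to infinity. We ask when no limit is needed: for which atom sets does norm-corrective Frank-Wolfe reproduce matching pursuit exactly, as soon as the scaled hull contains the target? We give a complete answer for least squares in finite dimension, for all compact symmetric sets of unit atoms without boundary. These include finite sets, real algebraic sets and closed manifolds. The solutions are orthogonal unions of sets from an explicit list. It contains the atoms of the classical matrix decompositions, a few exceptional sets, and an infinite family built from Clifford algebras. No smoothness, incoherence or transitive group action is assumed.

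## 1 Introduction

Matching pursuit (MP) (Mallat and Zhang, 1993) and the Frank-Wolfe algorithm (FW) (Frank and Wolfe, 1956) query the same linear minimization oracle (LMO) over a set of atoms $\mathcal A$. They differ in how they spend weight. FW on the scaled set $\alpha\mathcal A$ has a total budget $\alpha$, while MP has no budget. Locatello et al. (2017, Section 7) connect the two by showing that their steps differ by $O(1/\alpha)$ as $\alpha\to\infty$.

For an orthonormal basis, or for rank-one matrices, much more is true. The norm-corrective FW method of that paper then has the same iterates as MP, already at the smallest budget that can represent the target. We determine how far this phenomenon extends.

- We prove a rigidity theorem. On an atom set without boundary, agreement of the two algorithms forces every vector to have an analogue of the singular value decomposition. It is even enough that MP always finds a representation of minimal weight.
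- We list all such atom sets. Infinitely many of them have no symmetry group acting transitively on their systems of singular vectors.
- We characterize the same list among all compact atom sets by a property of the atoms that open-loop FW selects.
- We show that on these sets MP ends within $\mathrm{mDW}(\mathcal A)^{-2}$ steps, where mDW is the minimal intrinsic directional width. No atom set allows a smaller bound in terms of its width.

**Motivation.** Finding a representation of minimal weight is the basis pursuit problem (Chen et al., 1998; Chandrasekaran et al., 2012). Our list says exactly when greedy deflation solves it for every input. On the listed sets, one run of MP also gives the projection of the target onto every atomic norm ball.

**Notation.** Throughout, $\mathcal H$ is a finite-dimensional real Hilbert space, and $\mathcal A=-\mathcal A$ is a compact set of unit vectors that spans $\mathcal H$. The atomic norm $\|\cdot\|_{\mathcal A}$ is the gauge of $\mathrm{conv}(\mathcal A)$. Its dual norm and the set of *best atoms* of $y\neq0$ are
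$$\sigma(y):=\max_{z\in\mathcal A}\langle y,z\rangle,\qquad \mathcal B(y):=\{z\in\mathcal A:\langle y,z\rangle=\sigma(y)\}.$$
The best atoms are the valid LMO answers for the gradient $-y$. They are also the points of $\mathcal A$ nearest to $y$. The width is $\mathrm{mDW}(\mathcal A)=\min_{\|y\|=1}\sigma(y)$.

Earlier work is discussed in Section 6, and the proofs are in the appendix.

## 2 Matching Pursuit and Frank-Wolfe on a Scaled Set

We minimize $f(x)=\frac12\|y-x\|^2$ for a target $y\ne0$, starting from $x_0=0$ and using an exact LMO. We write $r_t=y-x_t$ and $\varepsilon_t=f(x_t)$. A *run* is an execution with any choice among tied atoms. It ends if $r_t=0$.

> **Algorithm 1: Matching Pursuit**
> 1. Find $z_t\in\mathcal B(r_t)$.
> 2. Set $\gamma_t:=\sigma(r_t)$ and $x_{t+1}:=x_t+\gamma_tz_t$.

> **Algorithm 2: Frank-Wolfe on $\alpha\mathcal A$**
> 1. Find $z_t\in\mathcal B(r_t)$.
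> 2. *Open-loop variant:* $x_{t+1}:=x_t+\frac2{t+2}(\alpha z_t-x_t)$.
> 3. *Norm-corrective variant:* $x_{t+1}$ is the projection of $y$ onto $\mathrm{conv}\{0,\alpha z_0,\dots,\alpha z_t\}$.

MP satisfies $\|r_{t+1}\|^2=\|r_t\|^2-\gamma_t^2\le(1-\mathrm{mDW}(\mathcal A)^2)\|r_t\|^2$. Every run therefore gives a representation $y=\sum_t\gamma_tz_t$. Its *weight* $\sum_t\gamma_t$ is finite and at least $\|y\|_{\mathcal A}$. The target is feasible for FW precisely when $\alpha\ge\|y\|_{\mathcal A}$.

**Definition 1.** The set $\mathcal A$ is *exact* if, for every target $y$, some run of MP is also a run of norm-corrective FW with $\alpha=\|y\|_{\mathcal A}$, with the same atoms and iterates.

The corrective variant is the relevant one here. The second step of line-search FW shrinks the first coefficient, so that method can agree with MP only when MP ends after one step.

## 3 Exact Atom Sets

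**Definition 2.** A *cross* is an orthonormal tuple of atoms $(z_1,\dots,z_m)$ with $\sum_i|\langle z,z_i\rangle|\le1$ for all $z\in\mathcal A$. Equivalently,
$$\sigma\Big(\sum_ia_iz_i\Big)=\max_i|a_i|\quad\text{for all }a\in\mathbb R^m.\tag{1}$$
The *rank* $k$ of $\mathcal A$ is the largest size of a cross.

The inequality is a cumulative coherence bound in the sense of Tropp (2004), imposed on one support only. The coherence of the whole set may equal 1. Testing against $\sum_i\mathrm{sign}(a_i)z_i$ shows that a cross also satisfies
$$\Big\|\sum_ia_iz_i\Big\|_{\mathcal A}=\sum_i|a_i|.\tag{2}$$

**Definition 3.** The set $\mathcal A$ has *no boundary* if the local homology $H_*(\mathcal A,\mathcal A\setminus\{z\})$ is nonzero for every $z\in\mathcal A$.

This holds for finite disjoint unions of closed topological manifolds, and hence for finite sets and orbits of compact groups. It also holds for real algebraic sets, singular or not, because their local Euler characteristic is odd (Sullivan, 1971). Sparse vectors, low-rank matrices and rank-one tensors are all covered.

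**Theorem 4.** *The following are equivalent.*

*(a) $\mathcal A$ is exact and has no boundary.*

*(b) $\mathcal A$ has no boundary, and every target $y$ has an MP run of weight $\|y\|_{\mathcal A}$.*

*(c) For every target and every $\alpha>0$, some run of open-loop FW selects atoms that are pairwise parallel or orthogonal.*

*(d) Every vector lies in the span of a cross.*

*(e) $\mathcal A$ is a union of mutually orthogonal sets, each linearly isometric to a set in Table 1.*

**Table 1.** Atoms have unit Euclidean (Frobenius) norm, and $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$. The rows overlap for small parameters.

| | Space | Atoms | Rank |
|---|---|---|---|
| 1 | $\mathbb F^{p\times q}$ | rank-one matrices | $\min(p,q)$ |
| 2 | $\mathrm{Herm}_p(\mathbb F)$, or $\mathrm{Herm}_3(\mathbb O)$ | $\pm$ rank-one projections | $p$, or $3$ |
| 3 | complex symmetric or quaternionic skew-Hermitian $p\times p$ matrices | rank-one matrices | $p$ |
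| 4 | real or complex skew-symmetric $p\times p$ matrices | rank-two matrices | $\lfloor p/2\rfloor$ |
| 5 | $\mathbb R^p\oplus\mathbb R^q$ | $(u,v)/\sqrt2$ with $u,v$ unit vectors | 2 |
| 6 | $\mathbb R^{2l}$ with a Clifford system | $\mathcal A^0$ or $\mathcal A^1$ from (3) | 2 |
| 7 | real or complex skew-symmetric $5\times5$ matrices | singular values $(\frac12,\frac12,\frac12,\frac12,0)$ | 2 |
| 8 | traceless part of $\mathrm{Herm}_4(\mathbb H)$ | eigenvalues $(\frac12,\frac12,-\frac12,-\frac12)$ | 3 |
| 9 | $\mathrm{Herm}_3(\mathbb O)\otimes\mathbb C$ | orbit of $\mathrm{diag}(1,0,0)$ under $E_6\cdot U(1)$ | 3 |

A *Clifford system* consists of symmetric matrices $P_0,\dots,P_m$ on $\mathbb R^{2l}$ with $P_iP_j+P_jP_i=2\delta_{ij}I$. We require $1\le m\le l-2$. With $\psi(y):=(\langle P_iy,y\rangle)_{i=0}^m$, the two atom sets are
$$\mathcal A^0:=\{z:\|z\|=1,\ \psi(z)=0\},\qquad\mathcal A^1:=\{z:\|z\|=\|\psi(z)\|=1\}.\tag{3}$$

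**Discussion.** Condition (b) allows infinite runs and says nothing about orthogonality. Finite termination and the smoothness of $\mathcal A$ are both conclusions. The only finite sets that qualify are the symmetrized orthonormal bases.

Rows 1–5, 8 and 9 are familiar from the spectral theory of Jordan triple systems (Loos, 1977). The sets (3) are the focal manifolds of the hypersurfaces of Ferus, Karcher and Münzner (1981), infinitely many of which are not group orbits. In those cases no group of isometries acts transitively on the crosses of size two. Appendix A gives their LMO in closed form.

## 4 Convergence Rates

Although Definition 1 concerns one run and one budget, it determines the behavior for all of them.

**Corollary 5.** *Let $\mathcal A$ satisfy the conditions of Theorem 4 and have rank $k$. Then $\mathrm{mDW}(\mathcal A)=1/\sqrt k$, and every run of MP has the following properties.*

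*(i) Its atoms form a cross, it ends within $k$ steps, and $\varepsilon_{t+1}\le(1-\frac1{k-t})\varepsilon_t$.*

*(ii) It is a run of norm-corrective FW for every $\alpha\ge\|y\|_{\mathcal A}$.*

*(iii) For $0<\alpha<\|y\|_{\mathcal A}$, let $\tau$ solve $\sum_t(\gamma_t-\tau)_+=\alpha$. Then $\sum_t(\gamma_t-\tau)_+z_t$ minimizes $f$ over $\alpha\,\mathrm{conv}(\mathcal A)$. A run of norm-corrective FW reaches this point by selecting, in order, the atoms with $\gamma_t>\tau$.*

By (ii), the bound $\rho$ on the atomic norms of the iterates, which enters the rates of Locatello et al. (2017), can be taken equal to $\|y\|_{\mathcal A}$.

**Lower Bounds.** The number of steps in (i) is the smallest that the width permits.

**Proposition 6.** *Let $\mathcal A$ be any atom set and $w=\mathrm{mDW}(\mathcal A)$. There is a target on which every run of MP satisfies*
$$\varepsilon_t\ge\Big(\frac{1-tw^2}{1+tw^2}\Big)^2\varepsilon_0\qquad\text{for }t\le w^{-2}.$$

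## 5 On the Role of the Assumptions

**The boundary condition is necessary in (a) and (b).** Let $\mathcal K$ be any self-dual cone, and let $\mathcal A$ consist of the unit vectors in $\mathcal K\cup-\mathcal K$. Moreau's decomposition gives $y=y_+-y_-$ with orthogonal $y_\pm\in\mathcal K$, and $\sigma(y)=\max(\|y_+\|,\|y_-\|)$. MP removes these two parts in turn. If both are nonzero, the vector $y_+/\|y_+\|-y_-/\|y_-\|$ has dual norm 1 and certifies that the weight is minimal. So $\mathcal A$ is exact, by Lemma 7 below. Already the nonnegative quadrant gives a set outside the list. We do not classify exact sets with boundary.

**The budget cannot be relaxed.** Take two symmetrized orthonormal bases of $\mathbb R^2$ at a small angle $\theta$. MP ends after at most two orthogonal steps, with weight $(1+O(\theta))\|y\|_{\mathcal A}$. It agrees with norm-corrective FW from that budget on, but the set is not in the list.

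## 6 Relation to Prior Characterizations

Locatello et al. (2017) prove the asymptotic correspondence, and they work out MP on the vertices of the $\ell_1$ ball. Corollary 5(i) extends that calculation to the whole list. Tropp (2004) gives conditions under which orthogonal MP and basis pursuit both recover a sparse target. Our conditions concern all targets.

The closest algorithmic work we know is that of Vishnevetskiy (2022, 2024). It gives necessary conditions and sufficient conditions for MP to coincide with best $m$-term approximation or with orthogonal MP. The planar example of Section 5 has both properties, so neither of them forces the classification.

Abstract versions of the singular value decomposition are studied by Lewis (1996), Gowda and Jeong (2023), and R. T. Wang (2026). These frameworks start from a group action or a trace inequality. Barnum and Hilgert (2019) classify spectral convex bodies whose symmetry group is transitive on frames. In Theorem 4 the decomposition is derived from the behavior of an algorithm, and transitivity can fail.

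Our proof borrows several ideas. That a manifold of positive reach has linear tangent cones goes back to Federer (1959); see also Lytchak (2024). Lemma 12 adapts the usual proof of von Neumann's trace inequality. Lemma 14 is a nonsmooth form of the principle that equidistant families in Euclidean space have constant principal curvatures (cf. Q.-M. Wang, 1987). The last step relies on the classification of isoparametric submanifolds, which we quote in Appendix B.1.

## References

- H. Barnum, J. Hilgert. Strongly symmetric spectral convex bodies are Jordan algebra state spaces. arXiv:1904.03753, 2019.
- J. Berndt, S. Console, C. Olmos. *Submanifolds and Holonomy*, 2nd ed. CRC Press, 2016.
- T. Cecil, Q.-S. Chi, G. Jensen. Isoparametric hypersurfaces with four principal curvatures. *Ann. of Math.* 166, 2007.
- V. Chandrasekaran, B. Recht, P. Parrilo, A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.* 12, 2012.
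- S. Chen, D. Donoho, M. Saunders. Atomic decomposition by basis pursuit. *SIAM J. Sci. Comput.* 20, 1998.
- Q.-S. Chi. Isoparametric hypersurfaces with four principal curvatures, IV. *J. Differential Geom.* 115, 2020a.
- Q.-S. Chi. The isoparametric story, a heritage of Élie Cartan. arXiv:2007.02137, 2020b.
- H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93, 1959.
- D. Ferus, H. Karcher, H.-F. Münzner. Cliffordalgebren und neue isoparametrische Hyperflächen. *Math. Z.* 177, 1981.
- M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.* 3, 1956.
- M. S. Gowda, J. Jeong. Commutativity, majorization, and reduction in Fan–Theobald–von Neumann systems. *Results Math.* 78, 2023.
- S. Helgason. *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press, 1978.
- S. Immervoll. On the classification of isoparametric hypersurfaces with four distinct principal curvatures in spheres. *Ann. of Math.* 168, 2008.
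- B. Kostant. On convexity, the Weyl group and the Iwasawa decomposition. *Ann. Sci. École Norm. Sup.* 6, 1973.
- A. Lewis. Group invariance and convex matrix analysis. *SIAM J. Matrix Anal. Appl.* 17, 1996.
- F. Locatello, R. Khanna, M. Tschannen, M. Jaggi. A unified optimization view on generalized matching pursuit and Frank-Wolfe. *AISTATS*, 2017.
- O. Loos. *Bounded Symmetric Domains and Jordan Pairs*. Lecture notes, UC Irvine, 1977.
- A. Lytchak. A note on subsets of positive reach. *Math. Nachr.* 297, 2024.
- S. Mallat, Z. Zhang. Matching pursuits with time-frequency dictionaries. *IEEE Trans. Signal Process.* 41, 1993.
- D. Sullivan. Combinatorial invariants of analytic spaces. *Lecture Notes in Math.* 192, 1971.
- G. Thorbergsson. Isoparametric foliations and their buildings. *Ann. of Math.* 133, 1991.
- J. Tropp. Greed is good: algorithmic results for sparse approximation. *IEEE Trans. Inform. Theory* 50, 2004.
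- K. S. Vishnevetskiy. On the coincidence of pure greedy and best $m$-term approximations. *Math. Notes* 111, 2022.
- K. S. Vishnevetskiy. Comparison of purely greedy and orthogonal greedy algorithm. *Math. Notes* 115, 2024.
- Q.-M. Wang. Isoparametric functions on Riemannian manifolds I. *Math. Ann.* 277, 1987.
- R. T. Wang. Matrix nearness problems via Lie algebra. arXiv:2611.28046, 2026.

## A An Illustrative Example

We verify condition (d) for the Clifford sets (3). For a unit vector $c\in\mathbb R^{m+1}$, the matrix $P_c=\sum_ic_iP_i$ is a symmetric involution. If $c'\perp c$ is another unit vector, then $P_{c'}$ exchanges the eigenspaces $E_\pm(c)$ of $P_c$, so both have dimension $l$. Since $\|\psi(z)\|=\max_c\langle P_cz,z\rangle$, the set $\mathcal A^1$ consists of the unit vectors in $\bigcup_cE_+(c)$. Its dual norm therefore satisfies
$$\sigma(y)^2=\max_c\|\tfrac12(y+P_cy)\|^2=\tfrac12\big(\|y\|^2+\|\psi(y)\|\big).\tag{4}$$

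Given $y\neq0$, choose a unit $c$ with $\psi(y)=\|\psi(y)\|c$. Put $y_\pm=\frac12(y\pm P_cy)$ and $z_\pm=y_\pm/\|y_\pm\|$. Then $z_+$ is a best atom. For $c'\perp c$ we have $0=\langle P_{c'}y,y\rangle=2\langle P_{c'}y_+,y_-\rangle$, so $z_-\perp P_{c'}z_+$. If $y_-=0$, choose any unit $z_-\in E_-(c)$ with this orthogonality, which is possible because $l>m$.

It follows that $\psi(az_++bz_-)=(a^2-b^2)c$. By (4), the pair $(z_+,z_-)$ is a cross of $\mathcal A^1$, and its span contains $y$.

The vectors $(z_+\pm z_-)/\sqrt2$ belong to $\mathcal A^0$ and span the same plane. For $z\in\mathcal A^0$, the absolute inner products with these two vectors sum to $\sqrt2\max_\pm|\langle z,z_\pm\rangle|$. This is at most 1 by (4), so they form a cross of $\mathcal A^0$.

## B Proofs of the Main Results

### B.1 Results from the literature

**(R1) Positive reach** (Federer, 1959, Theorem 4.8). For a closed set $S$ and $p\in S$, let $\mathrm{Nor}(S,p)$ be the convex cone of vectors $v$ with
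$$\limsup_{S\ni p'\to p}\frac{\langle v,p'-p\rangle}{\|p'-p\|}\le0.$$
At an isolated point this is the whole space. Suppose that every point at distance less than $R$ from $S$ has a unique nearest point in $S$. Then the nearest-point map $\pi$ is continuous on that neighborhood. For $\|v\|<R$, we have $v\in\mathrm{Nor}(S,p)$ if and only if $\pi(p+v)=p$.

**(R2) Codimension at least three** (Thorbergsson, 1991; Berndt et al., 2016). A compact connected smooth submanifold of Euclidean space is *isoparametric* if its normal bundle is flat and the shape operator of each parallel normal field has constant eigenvalues. Suppose that it has codimension at least three, lies in no affine hyperplane, and is not an extrinsic product. Then it is congruent to a principal orbit of the isotropy representation of an irreducible symmetric space.

**(R3) Codimension two** (see Chi, 2020b). Consider a compact connected isoparametric hypersurface of a sphere, with $g$ distinct principal curvatures.

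- If $g=2$, it is a product of two spheres (Cartan).
- If $g=3$, it is a principal isotropy orbit in the traceless Hermitian $3\times3$ matrices over $\mathbb R,\mathbb C,\mathbb H$ or $\mathbb O$ (Cartan).
- If $g=4$, it is of Clifford type, with focal manifolds (3), or it is a principal orbit in the real or complex skew-symmetric $5\times5$ matrices, with focal manifolds as in rows 4 and 7 (Cecil et al., 2007; Immervoll, 2008; completed by Chi, 2020a).

**(R4) Isotropy representations** (Helgason, 1978; Berndt et al., 2016). Let $K$ act on $\mathfrak p$ by the isotropy representation of a symmetric space, with maximal abelian subspace $\mathfrak a$ and Weyl group $W$. Then $\mathfrak p=K\mathfrak a$. A principal orbit through a point of $\mathfrak a$ has normal space $\mathfrak a$ there. Its parallel normal fields are the equivariant ones, and its curvature normals have the directions of the restricted roots. For $z\in\mathfrak a$, the projection of $Kz$ onto $\mathfrak a$ is $\mathrm{conv}(Wz)$ (Kostant, 1973). We also use the list of restricted root systems (Helgason, 1978, Chapter X, Table VI).

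### B.2 From the algorithms to a local identity

**Lemma 7.** *A run of MP is a run of norm-corrective FW on $\alpha\mathcal A$ if and only if its atoms are orthonormal and its weight is at most $\alpha$.*

*Proof.* Let $C_t=\mathrm{conv}\{0,\alpha z_0,\dots,\alpha z_{t-1}\}$. Under the two conditions, $x_t$ is the projection of $y$ onto the span of $C_t$ and lies in $C_t$. So it is the FW iterate.

Conversely, suppose that each $x_t$ is the projection of $y$ onto $C_t$. For $t\ge1$ and $i<t$ we then have $\langle r_t,\alpha z_i-x_t\rangle\le0$, with equality whenever $\alpha z_i$ has positive weight in $x_t$. Since $\|r_t\|<\|r_{t-1}\|$, we have $x_t\notin C_{t-1}$, so equality holds for $i=t-1$.

The MP step gives $\langle r_t,z_{t-1}\rangle=0$. Hence $\langle r_t,x_t\rangle=0$, and $\langle r_t,z_i\rangle\le0$ for all $i<t$. As $x_t=\sum_{i<t}\gamma_iz_i$ with $\gamma_i>0$, all these inner products vanish. Thus $z_t=(r_t-r_{t+1})/\gamma_t$ is orthogonal to the earlier atoms. The run ends at some $T$, and $y\in C_T$ gives $\sum_t\gamma_t\le\alpha$. ∎

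For an atom $z$, define
$$N_z:=\{n\perp z:\ z\in\mathcal B(z+\epsilon n)\text{ for some }\epsilon>0\}.$$
The set $\{y:\langle y,z\rangle=\sigma(y)\}$ is a convex cone, and $\mathcal B(z)=\{z\}$. Hence $N_z$ is a convex cone with the following properties.

- **(N1)** If $z\in\mathcal B(y)$, then $y-\sigma(y)z\in N_z$.
- **(N2)** If $n\in N_z$, then $\mathcal B(z+\epsilon n)=\{z\}$ for all small $\epsilon>0$.

We will show that both (b) and (c) imply the identity
$$\sigma(az+n)=\max\{|a|,\sigma(n)\}\qquad(z\in\mathcal A,\ n\in N_z,\ a\in\mathbb R).\tag{5}$$

**Lemma 8.** *Under (b), each $N_z$ is a linear subspace.*

*Proof.* We first show that points near $\mathcal A$ have a unique best atom. Suppose that $z\ne z'$ both lie in $\mathcal B(y)$, and let $p=z+z'$. Since $\langle y,p\rangle=2\sigma(y)$, we have $\|p\|_{\mathcal A}=2$. Take an MP run of weight 2 for the target $p$. Then $\sum_t\gamma_t(\sigma(y)-\langle y,z_t\rangle)=0$, so all its atoms lie in $\mathcal B(y)$.

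This run has more than one step, because $\gamma_0\le\|p\|<2$. From
$$0=\langle r_1,z_0\rangle=\sum_{t\ge1}\gamma_t\langle z_t,z_0\rangle$$
we obtain a $t$ with $\langle z_t,z_0\rangle\le0$. Therefore $2\sigma(y)=\langle y,z_0+z_t\rangle\le\sqrt2\|y\|$, and
$$\mathrm{dist}(y,\mathcal A)^2=\|y\|^2-2\sigma(y)+1\ge\tfrac12.$$
So (R1) applies to $\mathcal A$ with $R=1/\sqrt2$. It gives $\mathrm{Nor}(\mathcal A,z)=\mathbb Rz+N_z$ for every atom $z$.

Suppose that this cone contains a unit vector $v$ but not $-v$. For $0\le\epsilon\le\frac14$, define $h_\epsilon:\mathcal A\to\mathcal A$ by $h_\epsilon(x)=\pi(x-\epsilon v)$. This is a homotopy starting at the identity.

We claim that $h_\epsilon$ omits $z$ for $\epsilon>0$. If $h_\epsilon(x)=z$, then $n=x-\epsilon v-z$ lies in $\mathrm{Nor}(\mathcal A,z)$ and $\|n\|\le\epsilon$. The vector $x-z=n+\epsilon v$ lies in the same cone and has norm less than $R$. By (R1), $x=\pi(x)=z$. Thus $n=-\epsilon v$, contrary to the choice of $v$.

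The identity of the pair $(\mathcal A,\mathcal A\setminus\{z\})$ is therefore homotopic, through maps of pairs, to a map into $\mathcal A\setminus\{z\}$. The local homology at $z$ vanishes, contradicting (b). Hence $\mathrm{Nor}(\mathcal A,z)$ is a subspace, and so is its intersection $N_z$ with $z^\perp$. ∎

**Lemma 9.** *Condition (b) implies (5).*

*Proof.* Let $n\in N_z$ and let $\epsilon>0$ be small. By (N2), every run on $z+\epsilon n$ starts with the atom $z$ and the weight 1. It leaves the residual $\epsilon n$, which costs weight at least $\epsilon\|n\|_{\mathcal A}$. Condition (b) and the triangle inequality give
$$\|z+\epsilon n\|_{\mathcal A}=1+\epsilon\|n\|_{\mathcal A}.\tag{6}$$

Let $\mathcal D=\{\sigma\le1\}$, and let $P$ be the orthogonal projection onto $N_z$. The subdifferential of $\|\cdot\|_{\mathcal A}$ at $z$ is $\{u\in\mathcal D:\langle u,z\rangle=1\}$. By (N1), it equals $z+F$ for a compact convex set $F\subset N_z$. By (6), the support function of $F$ on $N_z$ is $\|\cdot\|_{\mathcal A}$. The set $P\mathcal D$ has the same support function, so $F=P\mathcal D$.

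In particular $F=-F$. For $n\in F$ we thus have $\pm z+n\in\mathcal D$, and hence $n\in\mathcal D$. Consequently
$$F=P\mathcal D=\mathcal D\cap N_z.$$
If $|a|\le1$ and $\sigma(n)\le1$, then $az+n$ is a convex combination of $\pm z+n$ and lies in $\mathcal D$. Conversely, $az+n\in\mathcal D$ implies $|a|\le1$ and $n\in P\mathcal D\subset\mathcal D$. Homogeneity gives (5). ∎

**Lemma 10.** *Condition (c) implies (5).*

*Proof.* Fix $0\ne n\in N_z$ and $a\in\mathbb R$. By (N2), there is $\lambda>\max\{a,0\}$ with $\mathcal B(\lambda z+n)=\{z\}$. Run open-loop FW on $y=\lambda z+n$ with $\alpha=\lambda-a$. Its first residual is $r_1=az+n$. By (c), this vector has a best atom that is parallel or orthogonal to $z$.

For $a=0$, this shows that $\sigma(n)$ is attained at an atom orthogonal to $z$. For general $a$, it follows that $\sigma(az+n)=\max\{|a|,\sigma(n)\}$. ∎

### B.3 From the local identity to crosses

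**Lemma 11.** *If (5) holds, the atoms of every MP run form a cross. In particular, (d) holds.*

*Proof.* For $n\in N_z$ and small $\epsilon$, identity (5) gives $\sigma(z-\epsilon n)=\sigma(-z+\epsilon n)=1$. So $-n\in N_z$, and $N_z$ is a subspace.

We claim that $\mathcal B(n)\subset N_z$ for $0\neq n\in N_z$. Normalize $\sigma(n)=1$ and let $z'\in\mathcal B(n)$. By (5),
$$1\pm\langle z,z'\rangle\le\sigma(n\pm z)=1.$$
Hence $z'\perp z$ and $z'\in\mathcal B(n+z)$. By (N1), both $n-z'$ and $n+z-z'$ lie in $N_{z'}$, so $z\in N_{z'}$. Identity (5) at $z'$ now gives $\sigma(z'+z)=1$. Thus $z\in\mathcal B(z+z')$, which means $z'\in N_z$.

In any run, $r_{t+1}\in N_{z_t}$ by (N1). By the claim, all later atoms and residuals stay in $N_{z_t}$. The atoms are therefore orthonormal, and the run is finite. Applying (5) from the last atom backwards gives (1). ∎

### B.4 Singular values

In B.4–B.6 we assume (d). We identify a cross of maximal size $k$ with the linear isometry $Z:\mathbb R^k\to\mathcal H$ that has its atoms as columns. These maps form a compact set $X$, invariant under $Z\mapsto Zg$ for every signed permutation matrix $g$.

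By (d), each $x$ can be written as $\sum_{i\le m}s_iz_i$ with a cross and $s_1\ge\dots\ge s_m>0$. Put $s_i=0$ for $i>m$, and $u_j=z_1+\dots+z_j$ for $j\le m$.

**Lemma 12.**

*(i) The vector $s(x)=(s_1,\dots,s_k)$ depends only on $x$ and is Lipschitz in $x$. If $s_j>s_{j+1}$, then $u_j$ also depends only on $x$.*

*(ii) On the open set $\Omega=\{s_1>\dots>s_k>0\}$, the unique $Z(x)\in X$ with $x=Z(x)s(x)$ is locally Lipschitz, and $\nabla s_i=z_i$.*

*(iii) If $X_0$ is a connected component of $X$, every vector lies in the range of some $Z\in X_0$.*

*Proof.* Let $E_j$ be the compact set of sums of crosses with at most $j$ atoms, and let $h_j$ be its support function. For $u\in E_j$, the cross inequality applied to each of the two crosses gives $\langle u_i,u\rangle\le\min\{i,j\}$. Equality holds for all $i\le m$ at $u=u_{\min\{j,m\}}$. Since $x=\sum_{i\le m}(s_i-s_{i+1})u_i$, we get $h_j(x)=s_1+\dots+s_j$. For $j\le m$ and $u\in E_j$, we also get
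$$\langle x,u_j-u\rangle\ge(s_j-s_{j+1})(j-\langle u_j,u\rangle)\ge\tfrac12(s_j-s_{j+1})\|u_j-u\|^2.\tag{7}$$
This proves (i).

On $\Omega$ the maximizer is unique, so $\nabla h_j=u_j$. For $x,x'\in\Omega$ we have $\langle x-x',u_j(x)-u_j(x')\rangle\ge\langle x,u_j(x)-u_j(x')\rangle$. Together with (7), this shows that $u_j$ is locally Lipschitz. Taking differences in $j$ proves (ii).

Fix $s$ with $s_1>\dots>s_k>0$. The map $Z\mapsto Zs$ is a homeomorphism from $X$ onto the level set $\{x:s(x)=s\}$. By (ii), its component $X_0s$ is a compact $C^1$ submanifold with normal space $\mathrm{ran}\,Z$ at $Zs$. Any vector $y$ is normal at a point maximizing $\langle y,\cdot\rangle$ on it. This proves (iii). ∎

In particular, every $y$ equals $Zs(y)$ for some $Z\in X$. For $a\in\mathbb R^k$, put $O_a=\{Za:Z\in X\}$.

**Lemma 13.** *There is a constant $C_a$ such that, for all $Z\in X$, $b\in\mathbb R^k$ and $p'\in O_a$,*
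$$|\langle Zb,p'-Za\rangle|\le C_a\|b\|\,\|p'-Za\|^2.\tag{8}$$
*Moreover, $\mathrm{Nor}(O_a,p)$ is a linear subspace, and*
$$\mathrm{Nor}(O_a,p)=\bigcup\{\mathrm{ran}\,Z:\ Z\in X,\ Za=p\}.\tag{9}$$

*Proof.* After a signed permutation, $a_1\ge\dots\ge a_k\ge a_{k+1}:=0$. For $y=Zs(y)$ and $Z'\in X$,
$$\langle y,Z'a\rangle=\sum_j(a_j-a_{j+1})\langle y,z_1'+\dots+z_j'\rangle\le\sum_j(a_j-a_{j+1})h_j(y)=\langle y,Za\rangle.$$
All points of $O_a$ have the same norm, so $Za$ is a nearest point to $y$. If $y$ is close enough to $O_a$, then $a_j>a_{j+1}$ implies $s_j(y)>s_{j+1}(y)$. The nearest point is then unique by (7), so (R1) applies to $O_a$.

There is $\delta>0$ such that, for $\|b\|\le\delta$, the vector $a+b$ can be sorted by a signed permutation that fixes $a$. Hence $Za$ is a nearest point to $Z(a+b)$. This reads $2\langle Zb,p'-Za\rangle\le\|p'-Za\|^2$. Using both signs of $b$ gives (8), and with it the inclusion $\supset$ in (9).

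Conversely, let $v\in\mathrm{Nor}(O_a,p)$. By (R1), $p$ is the unique nearest point to $y=p+\epsilon v$ for small $\epsilon>0$. Writing $y=Zs(y)$ gives $p=Za$, and hence $v\in\mathrm{ran}\,Z$. Finally, a convex cone that is a union of subspaces is a subspace. ∎

### B.5 Regularity

Let $\Phi$ consist of the vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$ in $\mathbb R^k$, $i\neq j$, taken up to sign. We call them *roots*, and their orthogonal hyperplanes *mirrors*.

Suppose that $a$ lies on the mirror $\beta^\perp$ and on no other. By Lemma 12(i), applied after sorting $a$, we have $Z'a=Za$ if and only if $Z'=Z$ on $\beta^\perp$. So (9) defines a subspace $V_\beta(Z)$, independent of the choice of $a$, through the orthogonal decomposition
$$\mathrm{Nor}(O_a,Za)=\mathrm{ran}\,Z\oplus V_\beta(Z).$$
If $a$ lies on no mirror, the same reasoning gives $\mathrm{Nor}(O_a,Za)=\mathrm{ran}\,Z$.

By (9), every unit vector in $\mathbb RZ\beta\oplus V_\beta(Z)$ equals $\pm Z'\beta$ for some $Z'\in X$ that agrees with $Z$ on $\beta^\perp$. Both signs occur, since reflection in $\beta^\perp$ is a signed permutation. Each unit vector $v\in V_\beta(Z)$ therefore gives a *rotation* $Z_\theta\in X$:
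$$Z_\theta=Z\text{ on }\beta^\perp,\qquad Z_\theta\beta=\cos\theta\,Z\beta+\sin\theta\,v.\tag{10}$$
The curve $Z_\theta b$ has velocity $\langle\beta,b\rangle v$ at $\theta=0$. We record two consequences.

- If $\langle\beta,a\rangle\ne0$, then $V_\beta(Z)\perp\mathrm{Nor}(O_a,Za)$. In particular, the spaces $V_\beta(Z)$ are mutually orthogonal.
- If $Z_i\to Z$ and unit vectors $v_i\in V_\beta(Z_i)$ converge to $v$, then $v\in V_\beta(Z)$. To see this, take $\theta=\pi/2$ and use that $X$ is closed.

**Lemma 14.** *For every $Z\in X$ we have $\mathcal H=\mathrm{ran}\,Z\oplus\bigoplus_\beta V_\beta(Z)$. The orthogonal projections $\Pi_\beta(Z)$ onto $V_\beta(Z)$ are continuous in $Z$. The map $x\mapsto Z(x)$ is smooth on $\Omega$, and*
$$D_x\big(Z(x)b\big)=\sum_{\beta\in\Phi}\frac{\langle\beta,b\rangle}{\langle\beta,s(x)\rangle}\,\Pi_\beta(Z(x)).\tag{11}$$

*Proof.* By Rademacher's theorem, $Z(\cdot)$ is differentiable almost everywhere. Fix a point of differentiability $x=Zs$, and let $S(b)$ be the left side of (11). It is linear in $b$. It is also symmetric, being the Hessian of $\langle b,s(\cdot)\rangle$.

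Near $x$, the map $Z(\cdot)$ is constant along $\mathrm{ran}\,Z$. So $S(b)$ vanishes on $\mathrm{ran}\,Z$ and preserves $T:=(\mathrm{ran}\,Z)^\perp$. Differentiating $x=Z(x)s(x)$ shows that $S(s)$ is the identity on $T$.

*Step 1: kernels are normal.* We show that
$$S(a)v=0\quad\Longrightarrow\quad v\in\mathrm{Nor}(O_a,Za).\tag{12}$$
Put $p=Za$, $x_\epsilon=x+\epsilon v$ and $p_\epsilon=Z(x_\epsilon)a$. Then $\|p_\epsilon-p\|=o(\epsilon)$. For $p'\in O_a$, three applications of (8) give
$$\epsilon\langle v,p'-p\rangle=\langle x_\epsilon,p'-p_\epsilon\rangle-\langle x_\epsilon,p-p_\epsilon\rangle-\langle x,p'-p\rangle\le C\big(\|p'-p\|^2+\|p_\epsilon-p\|^2\big),$$
where $C$ is independent of $p'$ and of small $\epsilon$. Set $\epsilon=\Lambda\|p'-p\|$ and let $p'\to p$. The limit superior in (R1) is at most $C/\Lambda$. Letting $\Lambda\to\infty$ proves (12).

*Step 2: the spaces $V_\beta$ span $T$.* Choose $b$ so that the ratios $\langle\beta,b\rangle/\langle\beta,s\rangle$ are distinct. Let $v\in T$ be an eigenvector of $S(b)$ with eigenvalue $\lambda$. Then $a=b-\lambda s$ lies on at most one mirror, and $S(a)v=0$. By (12), $a$ lies on exactly one mirror $\beta^\perp$, and $v\in V_\beta(Z)$. Such eigenvectors span $T$. The chain rule along the curves $Z_\theta s$ now gives (11) at $x$.

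*Step 3: continuity.* The crosses treated in Step 2 are dense in $X$. Let a sequence $Z_i$ of them converge to an arbitrary $Z\in X$. Along a subsequence, each $V_\beta(Z_i)$ converges to a subspace of $V_\beta(Z)$, and these limits span $(\mathrm{ran}\,Z)^\perp$. The spaces $V_\beta(Z)$ are mutually orthogonal, so they equal the limits. This proves the decomposition on all of $X$. The same argument, now for arbitrary sequences, proves continuity. In particular, $m_\beta:=\dim V_\beta$ is locally constant.

*Step 4: smoothness.* The locally Lipschitz map $Z(\cdot)b$ has a derivative that agrees almost everywhere with the continuous right side of (11). Hence it is $C^1$, and (11) holds everywhere. Taking traces gives
$$\Delta s_i=\sum_\beta m_\beta\frac{\beta_i}{\langle\beta,s\rangle}.$$
Locally on $\Omega$, the right side is a smooth function of $s\in C^2$. Repeated use of interior regularity for the Poisson equation shows that $s$ is smooth, and so is $z_i=\nabla s_i$. ∎

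### B.6 Classification

Fix a component $X_0$ of $X$ and a vector $s$ with $s_1>\dots>s_k>0$. Let $M=X_0s$. By (11), the normal fields $Zb$ on $M$ are parallel, and their shape operators have constant eigenvalues. So $M$ is isoparametric. Its curvature normals are
$$-Z\beta/\langle\beta,s\rangle,\qquad\beta\in\Phi_0:=\{\beta:m_\beta>0\text{ on }X_0\}.$$

By Lemma 12(iii), every atom equals $Zb$ for some $Z\in X_0$. Here $\|b\|_2=1$, and the cross inequality gives $\|b\|_1\le1$. Therefore
$$\mathcal A=\bigcup_i\pm X_0e_i.\tag{13}$$

For $\beta\in\Phi_0$, let $g_\beta$ be the reflection in $\beta^\perp$. Taking $\theta=\pi$ in (10) gives $X_0g_\beta=X_0$. Since $V_{\beta'}(Zg)=V_{g\beta'}(Z)$, the set $\Phi_0$ is invariant under its own reflections. Define a graph on $\{1,\dots,k\}$ by joining $i$ and $j$ when a root of $\Phi_0$ has support $\{i,j\}$.

**Lemma 15.** *If this graph is disconnected, then $\mathcal A$ is a union of two nonempty, mutually orthogonal sets.*

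*Proof.* Let $I$ be a component. Let $\mathcal H_I(Z)$ be spanned by the $z_i$ with $i\in I$ and by the $V_\beta(Z)$ with $\beta$ supported in $I$. Lemma 14 gives $\mathcal H=\mathcal H_I(Z)\oplus\mathcal H_{I^c}(Z)$.

Choose $a$ to vanish on $I$ and to have distinct positive entries elsewhere. By (11), (12) and the first consequence of (10),
$$\mathrm{Nor}(O_a,Za)=\mathcal H_I(Z)\oplus\mathrm{lin}\{z_j:j\notin I\}.$$
So $\mathcal H_I(Z)$ is determined by the columns outside $I$. Exchanging $I$ and $I^c$ and taking complements shows that it is also determined by the columns in $I$.

Every rotation (10) fixes one of these two groups of columns, so it preserves $\mathcal H_I$. The projection onto $\mathcal H_I$ is smooth on $M$, because the $\Pi_\beta$ are spectral projections of (11) for generic $b$. Its derivative vanishes along every $V_\beta$, so it is constant. Now apply (13). ∎

**Lemma 16.** *Condition (d) implies (e).*

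*Proof.* In an orthogonal union, a tuple is a cross exactly when each of its parts is a cross. So (d) holds for the union if and only if it holds for each part. We may therefore assume that $\mathcal A$ is not such a union, and hence that the graph is connected. If $k=1$, then $\mathcal A$ is the unit sphere, which is in row 1. Let $k\ge2$.

After changing signs of columns, the roots along a spanning tree are differences $(e_i-e_j)/\sqrt2$. Their reflections generate all permutations. Invariance under reflections leaves three possibilities for $\Phi_0$:

- type $A_{k-1}$: all differences;
- type $D_k$: all differences and sums;
- type $B_k$: all of $\Phi$.

In type $A_{k-1}$, the vector $e=z_1+\dots+z_k$ is constant on $M$ by (11). In this case we translate $M$ along $e$ into $e^\perp$, and regard $e^\perp$ as its ambient space. In every case, $M$ lies in a sphere about the origin and its curvature normals span its normal space. So it lies in no affine hyperplane of its ambient space. It then lies in only one sphere, which makes the congruences in (R2) and (R3) linear.

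*Case $k=2$.* In type $A_1$, $M$ is a round sphere in $e^\perp$, and (13) gives row 5 with $p=1$. In type $D_2$, $M$ is a product of two spheres by (R3). The two vectors $Z\beta$ are radial in the two factors, so we again get row 5. In type $B_2$, $M$ is a hypersurface of a sphere with four principal curvatures. The reflections act transitively on $\{\pm e_1,\pm e_2\}$, so $\mathcal A=X_0e_1$. As $e_1$ lies on a mirror, this is a focal manifold scaled to the unit sphere. By (R3), it belongs to row 4, 6 or 7.

*Case $k\ge3$.* The set $\Phi_0$ does not split into two orthogonal parts, so $M$ is not a product. By (R2), or by (R3) in type $A_2$, it is a principal isotropy orbit. By (R4), $X_0=KZ$, and the mirrors of $\Phi_0$ correspond to the restricted root hyperplanes. The possible Lie algebras are as follows.

| Mirrors | Lie algebra | Row of Table 1 |
|---|---|---|
| $A_{k-1}$ | $\mathfrak{sl}_k(\mathbb F)$; also $\mathfrak e_{6(-26)}$ if $k=3$ | 2 |
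| $D_k$ | $\mathfrak{so}(k,k)$ | 1 |
| $D_k$ | $\mathfrak{so}(2k,\mathbb C)$ | 4 |
| $D_3$ | $\mathfrak{sl}_4(\mathbb H)$ | 8 |
| $B_k$ | $\mathfrak{so}(k,q)$, $q>k$; $\mathfrak{su}(k,q)$ and $\mathfrak{sp}(k,q)$, $q\ge k$ | 1 |
| $B_k$ | $\mathfrak{sp}(k,\mathbb R)$, $\mathfrak{sp}(k,\mathbb C)$ | 3 |
| $B_k$ | $\mathfrak{so}(2k+1,\mathbb C)$, $\mathfrak{so}^*(4k)$, $\mathfrak{so}^*(4k+2)$ | 4 |
| $B_3$ | $\mathfrak e_{7(-25)}$ | 9 |

Here the root systems $B_k$, $C_k$ and $BC_k$ have the same mirrors. For $D_3=A_3$ we used $\mathfrak{sl}_4(\mathbb R)\cong\mathfrak{so}(3,3)$ and $\mathfrak{sl}_4(\mathbb C)\cong\mathfrak{so}(6,\mathbb C)$.

In each case $\mathfrak p$ is the space in the indicated row. In type $A_{k-1}$ it is the traceless part, and $e$ becomes the identity matrix. The subspace $\mathfrak a$ consists of the real diagonal matrices, up to a fixed imaginary unit in the quaternionic case of row 3, or of the real $2\times2$ block-diagonal matrices in row 4. Its standard coordinate vectors put the mirrors in the form $\Phi_0$, and their orbits, together with their negatives, are the listed atoms. In row 8 these vectors are the three matrices $\frac12\mathrm{diag}(1,\pm1,\pm1,\pm1)$ of trace zero.

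It remains to compare $Z$ with the standard coordinates. They differ by an orthogonal symmetry of the mirror arrangement. For $B_k$ with $k\ge3$, and for $D_k$ with $k\ne4$, every such symmetry is a signed permutation, which does not change (13). For $A_{k-1}$, the only additional symmetry is $-I$ on $e^\perp$, which extends to $-I$ on $\mathfrak p$. For $D_4$, the additional symmetries come from triality. They lift to automorphisms of $\mathfrak{so}(4,4)$ and $\mathfrak{so}(8,\mathbb C)$ that commute with the Cartan involution. In all cases, $\mathcal A$ is linearly isometric to the listed set. ∎

### B.7 Proof of Theorem 4

Lemma 7 gives (a) ⇒ (b). Lemmas 9–11 give (b) ⇒ (d) and (c) ⇒ (d). Lemma 16 gives (d) ⇒ (e).

*(e) ⇒ (d).* It suffices to treat a single row. Row 6 is covered by Appendix A.

In row 5, write $y=(au,bv)$ with unit vectors $u,v$, and take the pair $(u,\pm v)/\sqrt2$. For an atom $(u',v')/\sqrt2$, the sum in Definition 2 equals $\max\{|\langle u,u'\rangle|,|\langle v,v'\rangle|\}\le1$.

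Each remaining set has the form $\bigcup_i\pm Kz_i$ for an isotropy representation, with a fixed line added in row 2. The $z_i$ are an orthonormal basis of $\mathfrak a$, extended by this line in row 2, and the Weyl group permutes them up to sign. In row 7 they are the standard coordinates rotated by $\pi/4$. By Kostant's theorem, every atom projects into $\mathrm{conv}\{\pm z_i\}$, so the $z_i$ form a cross. Its images under $K$ are crosses, and their spans cover $\mathcal H$ by (R4).

*(d) ⇒ (c).* By (1), every nonzero vector in the span of a cross has a best atom among the $\pm z_i$. Open-loop FW can therefore be run with these atoms only.

*(d) and (e) ⇒ (a).* Write $y=\sum_is_iz_i$ with a cross and nonincreasing positive coefficients. By (1), MP may select these atoms in order. By (2), the weight is $\|y\|_{\mathcal A}$, so Lemma 7 gives exactness. The sets in (e) are finite disjoint unions of closed manifolds, so they have no boundary. ∎

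### B.8 Proof of Corollary 5

By (d) and (1), $\sigma(y)\ge\|y\|/\sqrt k$, with equality for the sum of a cross of size $k$. This gives the width.

By Lemmas 10 and 11, the atoms of any run form a cross. The residual $r_t$ has at most $k-t$ nonzero coefficients in this cross, and $\gamma_t$ is the largest. Thus $\gamma_t^2\ge\|r_t\|^2/(k-t)$, which proves (i). Part (ii) follows from (2) and Lemma 7.

For (iii), let $x=\sum_t(\gamma_t-\tau)_+z_t$. Then $y-x=\sum_t\min\{\gamma_t,\tau\}z_t$, so $\sigma(y-x)=\tau$ and $\langle y-x,x\rangle=\alpha\tau$. This is the optimality condition on $\alpha\,\mathrm{conv}(\mathcal A)$.

After selecting $z_0,\dots,z_{j-1}$, the FW iterate is $\sum_{t<j}(\gamma_t-\tau_j)_+z_t$. Here $\tau_j\ge0$ is the least threshold that makes the weight at most $\alpha$, so $\tau_j\le\tau$. If $\gamma_j>\tau$, then $z_j$ is a best atom for the FW residual, by (1). Once all atoms with $\gamma_t>\tau$ are selected, we have $\tau_j=\tau$ and the iterate equals $x$. ∎

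### B.9 Proof of Proposition 6

Choose a unit vector $y$ with $\sigma(y)=w$. Since $\sum_{i<t}\gamma_i^2=1-\|r_t\|^2$, the Cauchy–Schwarz inequality gives
$$\|r_t\|\ge\langle y,r_t\rangle\ge1-w\sum_{i<t}\gamma_i\ge1-w\sqrt{t(1-\|r_t\|^2)}.$$
Hence $1-\|r_t\|\le tw^2(1+\|r_t\|)$, that is, $\|r_t\|\ge(1-tw^2)/(1+tw^2)$. For $t\le w^{-2}$ the right side is nonnegative, and squaring proves the claim. ∎
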